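\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{{\LARGE \textsf{A short proof of perfect simulation for
unilateral fields, up to the critical point}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short and self-contained proof of a theorem
of De Santis and Piccioni \cite{DP}: a two-point unilateral kernel
whose minorization constant is at least $1-p_c$ is uniformly
ergodic, and its equilibrium field can be sampled exactly on finite
boxes. The theorem contains the fact that critical oriented site
percolation in the plane dies out. We prove this fact directly, by
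taking maxima and minima of open paths in a single rectangle.
\end{abstract}

Mathematics Subject Classification: Primary 60K35, 65C05;
Secondary 60G60.

Key words and phrases: Unilateral fields, Perfect simulation,
Critical oriented percolation.

\section{Introduction}

This paper is concerned with the two-point unilateral fields studied
by Pickard \cite{Pi} and by Galbraith and Walley \cite{GW}. These
are random fields on the square lattice in which the value at
$(i,j)$ is drawn given the values at its two {\it parents}
$(i-1,j)$ and $(i,j-1)$.

Let $E$ be a Borel subset of a Polish space and let $K$ be a
probability kernel from $E^2$ to $E$. Given boundary conditions
${\mathbf x}=\{x_{i,0},x_{0,i},\ i\geq 1\}$, the field
${\mathbf X}^{\mathbf x}$ has, on each box
$\Lambda=\{1,\ldots,m\}\times\{1,\ldots,n\}$, the law
$$
\prod_{i=1}^m\prod_{j=1}^n K(dx_{i,j}|x_{i-1,j},x_{i,j-1}).
$$
The kernel is {\it uniformly ergodic} if there is a stationary field
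${\mathbf X}'$, the {\it equilibrium field}, such that for every box
$\Lambda$
\begin{equation}\label{erg}
\lim_{h,l\to\infty}\ \sup_{\mathbf x}\
\|{\mathcal L}({\mathbf X}^{\mathbf x}_{(h,l)+\Lambda})-
{\mathcal L}({\mathbf X}'_{\Lambda})\|=0 .
\end{equation}
Here ${\mathcal L}$ denotes the law and
$\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

A {\it path} is a sequence of sites, each a parent of the next.
Declare the sites of ${\mathbb Z}^2$ open independently with
probability $p$, and call a path open if all its sites are open. Let
$\theta(p)$ be the probability that an infinite open path starts at
the origin, and let $p_c=\inf\{p:\theta(p)>0\}$.

De Santis and Piccioni proved in \cite[Theorem 3.3]{DP} that if $K$
dominates a fixed measure of mass $\delta\geq 1-p_c$, then $K$ is
uniformly ergodic and an explicit algorithm returns an exact sample
of ${\mathbf X}'_\Lambda$; see also \cite{DP2}. The algorithm comes
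from coupling from the past \cite{PW}, in the form given by Murdoch
and Green \cite{MG}. Related constructions appear in \cite{HS,FFG},
and \cite[Theorem 3.5]{MST} is a version for cellular automata with
finite alphabet, under a strict inequality.

The difficulty of the theorem lies in the case $\delta=1-p_c$, where
one needs to know that $\theta(p_c)=0$. This is quoted without proof
in \cite{DP}, and it cannot be bypassed, since the theorem implies
it. We know of two earlier proofs. The first is due to Bezuidenhout
and Grimmett \cite{BG}; see \cite{Li,GH,HoS}, and \cite{Du26} for a
recent account of the method in one space dimension. It shows that
many points on the top and sides of a box are reached, grows fully
occupied seeds from them, and steers a chain of randomly placed
boxes from seed to seed. The second, written for bond percolation,
is due to Duminil-Copin, Tassion and Teixeira \cite{DTT}. It
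establishes a Russo--Seymour--Welsh theorem by repeatedly enlarging
crossings, and combines it with two finite-size criteria, one of
them proved by induction on scales. Both methods give more than is
needed here: the first works in every dimension, and the second
yields polynomial bounds.

The goal of this paper is a complete proof of the theorem which uses
neither seeds and steering nor a comparison of crossing
probabilities at different scales. If $\theta(p)>0$, a doubly
infinite open path is likely to pass near the origin. For a suitable
time horizon, it is likely both that one such path stays in a given
strip and that another one leaves it. A path which leaves the strip
can be continued so as to keep half of its gain. Maxima and minima
of these paths give a path shaped like the sign $<$, and neighbouring
translates of this shape are forced to meet.

Several ingredients are borrowed. Tuning the height of a box by
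Harris' inequality, and concluding by continuity in $p$, are ideas of
\cite{BG}. Conditioning on an extremal path and then using a
reflection goes back to \cite{Ru,SW}; the closest argument to ours
is \cite[Lemma 2.2]{DTT}. Joining fixed blocks through crossings and
counting contours is the method of \cite{Du84}. What is new, as far
as we know, is the block event of Definition \ref{hook} and its
derivation from doubly infinite paths in Lemma \ref{likely}. No
result of these papers is assumed. We use only Harris' inequality,
the ergodicity of i.i.d.\ fields, K\"onig's lemma and the
representation of a kernel by a uniform variable.

In Section \ref{coupling} we construct the equilibrium field by an
induction, under the hypothesis $\theta(1-\delta)=0$. When
$\delta>1-p_c$ this hypothesis holds by the definition of $p_c$. In
Section \ref{oriented} we verify it up to the critical point and
obtain the main result, Theorem \ref{main}. Section \ref{example}
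contains an example showing that the hypothesis is necessary. The
bound on the mean running time and the block algorithms of \cite{DP}
are separate results, which we do not discuss.

\section{Coupling with the equilibrium field}\label{coupling}

In this section we realize all the fields
${\mathbf X}^{\mathbf x}$, together with their limit, on one
probability space. We work under the hypothesis of \cite{DP}.

\begin{assumption}\label{assume}
There are a probability measure $\phi$ on $E$ and a positive number
$\delta\geq 1-p_c$ such that
$K(\cdot|y_1,y_2)\geq\delta\phi(\cdot)$ for all $y_1,y_2\in E$.
\end{assumption}

Set $p=1-\delta$ and write $K=\delta\phi+pH$, where $H$ is a
probability kernel. Since $E$ is Borel, there is a measurable map
$f:(0,1)\times E^2\to E$ such that $f(U;y_1,y_2)$ has law
$H(\cdot|y_1,y_2)$ when $U$ is uniform \cite[Lemma 3.22]{Ka}. Take
independent variables $Z_w,V_w,U_w$, for $w\in{\mathbb Z}^2$, where
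$Z_w$ is Bernoulli with mean $p$, $V_w$ has law $\phi$ and $U_w$ is
uniform on $(0,1)$. The site $w$ is open if $Z_w=1$ and closed
otherwise. Consider the equations
\begin{equation}\label{rec}
X_{i,j}=\begin{cases}
V_{i,j} & \text{if $(i,j)$ is closed,}\\
f(U_{i,j};X_{i-1,j},X_{i,j-1}) & \text{if $(i,j)$ is open.}
\end{cases}
\end{equation}
Solve them in the positive quadrant in order of increasing $i+j$,
starting from ${\mathbf x}$. Given the earlier values, each new value
has law $K(\cdot|X_{i-1,j},X_{i,j-1})$. Hence the solution is a
realization of ${\mathbf X}^{\mathbf x}$.

The algorithm of \cite{DP} can be described as follows. Let
$B(\Lambda)$ consist of $\Lambda$ and of the starting points of those
paths which end in $\Lambda$ and are open except possibly for their
first site. This set contains both parents of each of its open sites.
So, if it is finite, (\ref{rec}) determines the values on
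$B(\Lambda)$ without any boundary condition. The output, denoted by
$\Gamma^{B(\Lambda)}_\Lambda$, is their restriction to $\Lambda$.

Define the {\it depth} $d(w)$ as the supremum of the number of sites
of an open path ending at $w$, with $d(w)=0$ if $w$ is closed.

\begin{lemma}\label{depth}
Suppose that $\theta(p)=0$. Then almost surely all depths are finite
and (\ref{rec}) has a unique solution ${\mathbf X}'$ on
${\mathbb Z}^2$. This field is stationary, and almost surely
\begin{itemize}
\item[(i)] $B(\Lambda)$ is finite and
$\Gamma^{B(\Lambda)}_\Lambda={\mathbf X}'_\Lambda$ for every box
$\Lambda$;
\item[(ii)] $X^{\mathbf x}_{i,j}=X'_{i,j}$ for every ${\mathbf x}$,
whenever $d(i,j)<\min(i,j)$.
\end{itemize}
\end{lemma}

\begin{proof}
By K\"onig's lemma and symmetry, $P(d(w)=\infty)=\theta(p)=0$. The
parents of an open site have smaller depth than the site itself.
Thus (\ref{rec}) defines ${\mathbf X}'$, uniquely and measurably, by
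induction on the depth. The construction commutes with translations,
so ${\mathbf X}'$ is stationary.

The set $B(\Lambda)$ lies within distance $\max_{w\in\Lambda}d(w)$
of $\Lambda$, and ${\mathbf X}'$ solves (\ref{rec}) on it. This gives
(i). For (ii) we use induction on the depth again. At a closed site
both values equal $V_{i,j}$. At an open site the inequality
$d(i,j)<\min(i,j)$ is inherited by both parents, so $f$ is applied
to the same arguments in the two fields.
\end{proof}

\section{Oriented percolation up to the critical point}
\label{oriented}

In this section we prove that $\theta(1-\delta)=0$ under Assumption
\ref{assume}, and deduce the main result.

The coordinates $x=i-j$ and $t=i+j$ turn the lattice into
${\mathbb L}=\{(x,t)\in{\mathbb Z}^2: x+t\text{ even}\}$. A path
becomes a function $\gamma$ on an interval of integers, with steps
$\pm1$ and with $(\gamma(t),t)\in{\mathbb L}$. The law $P_p$ of the
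open sites is invariant under the translations of ${\mathbb L}$ and
under the reflections $x\mapsto-x$ and $t\mapsto-t$.

Two facts will be used repeatedly. First, the difference of two
paths is even and changes by at most $2$ at each step. Hence two
paths cannot exchange their order without meeting, and on a common
interval their maximum $\gamma\vee\gamma'$ and their minimum
$\gamma\wedge\gamma'$ are again paths. These are open if $\gamma$
and $\gamma'$ are open. Second, decreasing events are positively
correlated by Harris' inequality \cite{Ha}. Therefore, for increasing
events $A_1,\ldots,A_k$,
\begin{equation}\label{harris}
G\subset A_1\cup\cdots\cup A_k\quad\Longrightarrow\quad
P_p(A_1^c)\cdots P_p(A_k^c)\leq P_p(G^c).
\end{equation}

\begin{definition}\label{hook}
For positive even integers $r$ and $T$, let $D_{r,T}$ be the event
that there is an open path $\gamma$ on $[-T,T]$ with
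$$
\gamma(0)\leq r,\qquad \gamma(-T)\geq 2r,\qquad \gamma(T)\geq 2r,
\qquad \max|\gamma|\leq 10r .
$$
\end{definition}

\begin{lemma}\label{likely}
Suppose that $p<1$ and $\theta(p)>0$. For every
$\varepsilon\in(0,1)$ there are $r$ and $T$ such that
$P_p(D_{r,T})\geq 1-6\varepsilon$.
\end{lemma}

\begin{proof}
We write $P=P_p$, and we call {\it line} an open path defined on the
whole of ${\mathbb Z}$.

\smallskip\noindent{\it The width.}
By time reflection and Harris' inequality, the origin lies on a line
with probability at least $\theta(p)^2$. By ergodicity, lines exist
almost surely. So we can fix an even $r\geq2$ such that the event
$$
G=\{\text{some line $\gamma$ has }|\gamma(0)|<r\}
$$
satisfies $P(G^c)\leq\varepsilon^5$.

For any $s$, the event that some line has $|\gamma(0)|<r$ and
$\gamma(s)\geq0$ covers $G$ together with its mirror image. By
(\ref{harris}) it fails with probability at most
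$\varepsilon^{5/2}\leq\varepsilon$. Translating it by whichever of
$(2r,t)$ and $(2r+1,t)$ belongs to ${\mathbb L}$, we get, for all $t$
and $s$,
\begin{equation}\label{keep}
P(\text{some line $\pi$ has $\pi(t)\leq 3r$ and
$\pi(t+s)\geq 2r$})\geq 1-\varepsilon .
\end{equation}

\smallskip\noindent{\it The height.}
Let $S_n$ be the event that some line has $|\gamma(t)|<3r$ for all
$|t|\leq n$. Then $S_0\supset G$. Moreover $P(S_n)\to0$, because
each row of the strip is entirely closed with probability at least
$(1-p)^{3r}>0$, independently of the other rows. Let $T\geq2$ be the
least even integer with $P(S_T^c)>\varepsilon$. A line realizing
$S_{T-2}$ has $|\gamma|\leq 3r+1$ on $[-T,T]$, so
\begin{equation}\label{wall}
P(\text{some line has $|\gamma|\leq 4r$ on $[-T,T]$})\geq
1-\varepsilon .
\end{equation}

Call {\it exit} a path $\gamma$ on an interval $[-T,t]$, with
$0\leq t\leq T$, such that $\gamma(0)\leq r$ and $\gamma(t)\geq3r$.
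There are finitely many exits. Let $A$ be the event that one of them
is open. If $G$ occurs and $S_T$ does not, a line realizing $G$
reaches $3r$ or $-3r$ at some time in $[0,T]$ or in $[-T,0]$. Hence
$G$ is covered by $S_T$ and the four images of $A$ under the
reflections. Now (\ref{harris}) gives
$\varepsilon P(A^c)^4\leq\varepsilon^5$, that is
$P(A)\geq1-\varepsilon$.

\smallskip\noindent{\it Continuing an exit.}
We claim that
\begin{equation}\label{top}
P(\text{some open path $\sigma$ on $[-T,T]$ has $\sigma(0)\leq r$
and $\sigma(T)\geq 2r$})\geq1-2\varepsilon .
\end{equation}
On $A$, consider the open exits with the earliest final time. Their
maximum $\xi$ is again an open exit. Fix an exit $\gamma$, with final
time $t$, and set
$$
R_\gamma=\{(x,s)\in{\mathbb L}: -T\leq s\leq t,\ x\geq\gamma(s)\}.
$$
If $\gamma$ is open then $\xi$ lies in $R_\gamma$. Indeed $\xi$ ends
no later than $\gamma$, and on the interval of $\xi$ the path
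$\xi\vee\gamma$ is an open exit, so it equals $\xi$. It follows that
$\xi=\gamma$ if and only if $\gamma$ is the only open exit lying in
$R_\gamma$. In particular $\{\xi=\gamma\}$ depends only on the sites
of $R_\gamma$.

Let $F_\gamma$ be the event that some path $\pi$ on $[-T,T]$, with
$\pi(t)\leq3r$ and $\pi(T)\geq2r$, has all its sites {\it outside}
$R_\gamma$ open. This event is independent of $\{\xi=\gamma\}$, and
$P(F_\gamma)\geq1-\varepsilon$ by (\ref{keep}). When both events
occur, put
$$
\sigma=\gamma\wedge\pi\ \text{ on }[-T,t],\qquad
\sigma=\pi\ \text{ on }[t,T].
$$
The two definitions agree at $t$, since
$\pi(t)\leq3r\leq\gamma(t)$. Every site of $\sigma$ is a site of
$\gamma$ or a site of $\pi$ outside $R_\gamma$, so $\sigma$ is open.
Also $\sigma(0)\leq\gamma(0)\leq r$ and $\sigma(T)=\pi(T)\geq2r$.
Summing over $\gamma$, the probability in (\ref{top}) is at least
$(1-\varepsilon)P(A)\geq1-2\varepsilon$.

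\smallskip\noindent{\it Conclusion.}
Apply (\ref{top}), its time reflection, and the translates of
(\ref{wall}) by $(\pm6r,0)$. With probability at least
$1-6\varepsilon$ there are four open paths
$\sigma_+,\sigma_-,\lambda,\rho$ on $[-T,T]$ such that
$$
\sigma_\pm(0)\leq r,\qquad \sigma_\pm(\pm T)\geq2r,\qquad
-10r\leq\lambda\leq-2r,\qquad 2r\leq\rho\leq10r .
$$
Then $\lambda\vee(\rho\wedge(\sigma_+\vee\sigma_-))$ realizes
$D_{r,T}$.
\end{proof}

In the opposite direction we have a finite-size criterion. The only
point about its constant is that it does not depend on $r$ and $T$.

\begin{lemma}\label{criterion}
Let $\eta=6^{-252}$. If $P_q(D_{r,T})\geq1-\eta$ for some $r$ and
$T$, then $\theta(q)>0$.
\end{lemma}

\begin{proof}
Call $(a,k)\in{\mathbb L}$ {\it good} if the translate of $D_{r,T}$
by $(ar,kT)$ occurs, and {\it bad} otherwise. Suppose that
$(a_k,k)$, $k\geq0$, is an infinite path of good sites, and let
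$\gamma_k$ be the corresponding open paths. Since
$|a_{k+1}-a_k|=1$,
\begin{align*}
\gamma_k&\leq(a_k+1)r\leq(a_{k+1}+2)r\leq\gamma_{k+1}
&&\text{at time }kT,\\
\gamma_{k+1}&\leq(a_{k+1}+1)r\leq(a_k+2)r\leq\gamma_k
&&\text{at time }(k+1)T.
\end{align*}
So $\gamma_k$ and $\gamma_{k+1}$ meet at some time
$t_k\in[kT,(k+1)T]$. Following $\gamma_k$ on $[t_{k-1},t_k]$ for each
$k\geq1$, we obtain an infinite open path. It is therefore enough to
show that, with positive probability, an infinite path of good sites
starts at the origin.

This is the usual contour argument. Divide the sites $(a,k)$ into at
most $63$ classes, according to $a$ modulo $21$ and $k$ modulo $3$.
Within a class the sites are bad independently, because their events
depend on disjoint rectangles. Let $W$ be the set of endpoints of the
paths from the origin whose sites, except possibly the last, are
good. If no infinite good path starts at the origin, then $W$ is
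finite.

In that case return to the coordinates $(i,j)$ and take the union of
the unit squares centred at the sites of $W$. Its outer boundary is a
circuit, of some length $n\geq4$, which contains the lower side of
the square at the origin. There are at most $3^n$ such circuits. Half
of the edges of the circuit are upper or right sides of squares
inside it. The centres of these squares are bad, since both children
of a good site of $W$ belong to $W$. Thus the circuit determines at
least $n/4$ sites which must be bad, and at least $n/252$ of them lie
in one class. Hence
$$
P_q(W\text{ is finite})\leq\sum_{n\geq4}3^n\eta^{n/252}
=\sum_{n\geq4}2^{-n}<1 . \qedhere
$$
\end{proof}

\begin{proposition}\label{dies}
Under Assumption \ref{assume}, $\theta(1-\delta)=0$.
\end{proposition}

\begin{proof}
Let $p=1-\delta$, so that $p<1$ and $p\leq p_c$. If $\theta(p)>0$,
Lemma \ref{likely} gives $r$ and $T$ with $P_p(D_{r,T})>1-\eta$. The
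event $D_{r,T}$ depends on finitely many sites, so the same
inequality holds for some $q<p$. Then $\theta(q)>0$ by Lemma
\ref{criterion}, which is impossible because $q<p_c$.
\end{proof}

We are now able to prove the theorem of De Santis and Piccioni.

\begin{theorem}\label{main}
Let $K$ satisfy Assumption \ref{assume}. Then $K$ is uniformly
ergodic. For every box $\Lambda$ the region $B(\Lambda)$ is almost
surely finite, and the output $\Gamma^{B(\Lambda)}_\Lambda$ has the
law of the equilibrium field on $\Lambda$.
\end{theorem}

\begin{proof}
By Proposition \ref{dies} we can apply Lemma \ref{depth}. By part
(ii), the fields ${\mathbf X}^{\mathbf x}$ and ${\mathbf X}'$ agree
on $(h,l)+\Lambda$ unless some site of this box has depth larger than
$\min(h,l)$. Since ${\mathbf X}'$ is stationary,
$$
\sup_{\mathbf x}\
\|{\mathcal L}({\mathbf X}^{\mathbf x}_{(h,l)+\Lambda})-
{\mathcal L}({\mathbf X}'_{\Lambda})\|
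\leq|\Lambda|\,P\big(d(0,0)>\min(h,l)\big).
$$
The right-hand side tends to $0$ as $h,l\to\infty$, because $d(0,0)$
is almost surely finite. So (\ref{erg}) holds, and ${\mathbf X}'$ is
the equilibrium field. The remaining assertions are part (i) of the
lemma.
\end{proof}

\section{An example}\label{example}

The well-known Stavskaya model (see e.g.\ \cite{DF}) shows that any
proof of Theorem \ref{main} is also a proof that $\theta(p_c)=0$.
Take $E=\{0,1\}$ and
$$
K(\{1\}|y_1,y_2)=p\max(y_1,y_2).
$$
This kernel dominates $1-p$ times the Dirac mass at $0$, and in
(\ref{rec}) we can take $V_w=0$ and $f(u;y_1,y_2)=\max(y_1,y_2)$.
When all the boundary values are $0$, the field vanishes. When they
are all $1$, the field equals $1$ at every site of infinite depth, so
$P(X^{\mathbf x}_{i,j}=1)\geq\theta(p)$ for all $i,j\geq1$. Hence
(\ref{erg}) forces $\theta(p)=0$. For $p=p_c$ this is the assertion
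above. For $p>p_c$ it shows that the constant $1-p_c$ in Assumption
\ref{assume} cannot be lowered.

\begin{thebibliography}{99}

\bibitem{BG} C. Bezuidenhout, G. Grimmett, The critical contact
process dies out. {\it Ann. Probab.} {\bf 18}: 1462--1482 (1990).

\bibitem{DP} E. De Santis, M. Piccioni, Perfect simulation for
unilateral fields. arXiv:math/0402136 (2004).

\bibitem{DP2} E. De Santis, M. Piccioni, Exact simulation for
discrete time spin systems and unilateral fields. {\it Methodol.
Comput. Appl. Probab.} {\bf 10}: 105--120 (2008).

\bibitem{DF} V. Deveaux, R. Fern\'andez, Partially ordered models.
arXiv:1002.4868 (2010).

\bibitem{DTT} H. Duminil-Copin, V. Tassion, A. Teixeira, The
box-crossing property for critical two-dimensional oriented
percolation. {\it Probab. Theory Related Fields} {\bf 171}: 685--708
(2018). Numbering as in arXiv:1610.10018.

\bibitem{Du84} R. Durrett, Oriented percolation in two dimensions.
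{\it Ann. Probab.} {\bf 12}: 999--1040 (1984).

\bibitem{Du26} R. Durrett, Continuous phase transitions in the
$k$-creation process without stirring in $d=1$. arXiv:2609.35320
(2026).

\bibitem{FFG} P.A. Ferrari, R. Fern\'andez, N.L. Garcia, Perfect
simulation for interacting point processes, loss networks and Ising
models. {\it Stoch. Proc. Appl.} {\bf 102}: 63--88 (2002).

\bibitem{GW} R.F. Galbraith, D. Walley, Ergodic properties of a
two-dimensional binary process. {\it J. Appl. Prob.} {\bf 17}:
124--133 (1980).

\bibitem{GH} G. Grimmett, P. Hiemer, Directed percolation and random
walk. arXiv:math/0108062 (2001).

\bibitem{HS} O. H\"aggstr\"om, J.E. Steif, Propp--Wilson algorithms
and finitary codings for high noise Markov random fields. {\it
Combin. Probab. Comput.} {\bf 9}: 425--439 (2000).

\bibitem{Ha} T.E. Harris, A lower bound for the critical probability
in a certain percolation process. {\it Proc. Cambridge Philos. Soc.}
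{\bf 56}: 13--20 (1960).

\bibitem{HoS} M. Holmes, T.S. Salisbury, Notes on oriented
percolation. arXiv:1603.07806 (2016).

\bibitem{Ka} O. Kallenberg, Foundations of modern probability, second
edition. Springer, New York, 2002.

\bibitem{Li} T.M. Liggett, Stochastic interacting systems: contact,
voter and exclusion processes. Springer, Berlin, 1999.

\bibitem{MST} I. Marcovici, M. Sablik, S. Taati, Ergodicity of some
classes of cellular automata subject to noise. {\it Electron. J.
Probab.} {\bf 24} (2019). arXiv:1712.05500.

\bibitem{MG} D.J. Murdoch, P.J. Green, Exact sampling from a
continuous state space. {\it Scand. J. Statist.} {\bf 25}: 483--502
(1998).

\bibitem{Pi} D.K. Pickard, Unilateral Markov fields. {\it Adv. Appl.
Prob.} {\bf 12}: 655--671 (1980).

\bibitem{PW} J.G. Propp, D.B. Wilson, Exact sampling with coupled
Markov chains and applications to statistical mechanics. {\it Random
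Structures Algorithms} {\bf 9}: 223--252 (1996).

\bibitem{Ru} L. Russo, A note on percolation. {\it Z. Wahrsch. Verw.
Gebiete} {\bf 43}: 39--48 (1978).

\bibitem{SW} P.D. Seymour, D.J.A. Welsh, Percolation probabilities on
the square lattice. {\it Ann. Discrete Math.} {\bf 3}: 227--245
(1978).

\end{thebibliography}
\end{document}
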